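# Robust Generation Dispatch with Strategic Curtailment: An Optimal Reduction from Decision-Dependent to Decision-Independent Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**—Curtailment caps chosen before renewable output is known truncate the uncertainty set of a two-stage robust dispatch and make the problem nonconvex. Existing algorithms for this decision-dependent uncertainty (DDU) terminate, but their iteration bounds are exponential. This paper determines the computational price of the caps. Suppose there are $n$ caps, none below the forecast, and the smallest uncertainty budget is $\Gamma$. A branching algorithm reduces the problem to $\mathrm{poly}^{O(n/(\varepsilon^2\Gamma))}$ ordinary robust problems with fixed uncertainty sets. Its dispatch is robust for the given budgets and, up to any tolerance, costs no more than the optimum for budgets larger by a factor $1+\varepsilon$. The reduction is therefore polynomial for any number of renewables when $\Gamma$ is proportional to $n$. If real-time curtailment is available and the number of such budgets is fixed, a number of robust problems independent of the system size gives an additive approximation. Explicit instances show that the exponent $n/(\varepsilon^2\Gamma)$ is optimal, that the exact problem is $\Sigma_2^p$-hard, and that caps below the forecast require exponentially many scenarios.

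## Nomenclature

### A. Abbreviations

- C&CG: Column-and-constraint generation.
- DDU, DIU: Decision-dependent, decision-independent uncertainty.
- RG: Renewable generator.

### B. Parameters and Conventions

- $n$: Number of caps. With $N$ RGs and $T$ periods, $n=NT$.
- $d$: Number of first-stage variables, including the caps.
- $\Gamma_1,\dots,\Gamma_m$: Uncertainty budgets, with minimum $\Gamma$ and sum $\Gamma_\Sigma$.
- $\varepsilon\in(0,1]$, $\tau>0$: Budget tolerance and cost tolerance.
- $[k]=\{1,\dots,k\}$, $\;w(J)=\sum_{j\in J}w_j$, $\;(t)^+=\max\{t,0\}$.

## I. Introduction

A power system with much wind and solar capacity cannot always absorb their surplus. Instead of leaving all curtailment to real time, the operator may announce in advance a cap for each RG. Chen and Wei [1] built such caps into a two-stage robust generation dispatch. The available output ranges over a budgeted set [2], the delivered output is the minimum of the available output and the cap, and the caps are optimized together with generation and reserve.

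Under DIU, a two-stage robust linear program is convex in its first-stage variables. Its difficulty lies in the worst-case subproblem, and polynomially many calls to that subproblem suffice [3]. In practice it is solved by C&CG [4]. Some DDU sets reduce to this case because they are affine images of a fixed set, adjustable boxes being the main example [5]–[7]. A capped budget set behaves differently, since budget that is blocked at one RG can be spent at another. Under one budget and nonnegative caps $\xi$, the largest surplus of a group $G$ is $\min\{\xi(G),\Gamma\}$. This is concave in the caps, and the operator wants it small.

Exact methods for DDU let scenarios move with the decision. They store active constraints [1] or optimality conditions [8], [9] in a nonconvex master problem. Their iteration bounds count active sets, bases or extreme points, and are exponential in general. Discretization bounds for semi-infinite programs are exponential in the first-stage dimension [10]. On the negative side, static robust optimization with DDU is NP-hard [11]. The continuous two-stage problem is $\Sigma_2^p$-hard for general polyhedral DDU, whereas it is coNP-complete for DIU [12]. Table I summarizes these results.

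**Table I. Results on two-stage robust optimization with DDU**

| Reference | Uncertainty set | Guarantee |
|---|---|---|
| [5]–[7] | Affine image of a fixed set | Reformulation with DIU |
| [1] | Capped budget set | Finite termination |
| [8], [9] | Polyhedral | Finite termination |
| [12] | General polyhedral | $\Sigma_2^p$-hardness |
| This paper | Capped budget set | $\mathrm{poly}^{O(n/(\varepsilon^2\Gamma))}$ DIU problems, with optimal exponent |

This leaves open the scalability question behind [1]: how much extra work do the caps cause as the number of RGs grows? We make two contributions.

1) **Reduction from DDU to DIU.** We give a branching algorithm whose nodes are DIU problems and whose depth is $O(n/(\varepsilon^2\Gamma))$, regardless of the network and the thermal units (Theorem 1). The depth is constant when $\Gamma=\Omega(n)$. That is the natural scale for a system-wide budget meant to contain the realized error vector, since the absolute values of $n$ errors of constant size sum to order $n$. We know of no earlier bound for this model that is polynomial in the number of RGs. With real-time curtailment, the number of DIU problems can be made independent of the system size (Theorem 2).

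2) **Matching lower bounds.** Over a wide range of parameters, $n^{\Omega(n/(\varepsilon^2\Gamma))}$ moving scenarios of the kinds used in [1], [8], [9] are necessary, however the master problem is solved. Under the exponential time hypothesis, the dependence on $n/\Gamma$ is optimal for arbitrary algorithms (Theorem 3). Both the tolerance $\varepsilon$ and the restriction to caps at or above the forecast are necessary (Theorems 3 and 4).

The results are asymptotic. The constants are large, and no numerical performance is claimed. The lower bounds concern the compact model of [1], which has general linear recourse, and are not claimed for a particular network model.

Section II states the model. Section III develops the algorithm, Section IV gives the worst-case instances, and Section V concludes. The longer proofs are in the Appendix.

## II. Mathematical Formulation

### A. Decision-dependent uncertainty set

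Index the RG–period pairs by $j\in[n]$. Rescale each output so that its forecast is $0$ and its confidence interval is $[-1,1]$. Budget $i\in[m]$ applies to a set $J_i\subseteq[n]$, and $1\le\Gamma_i\le n$. For caps $\xi\in[-1,1]^n$, define

$$
\mathcal W_\varepsilon(\xi)=\Big\{\min\{z,\xi\}\ :\ z\in[-1,1]^n,\ \sum_{j\in J_i}|z_j|\le(1+\varepsilon)\Gamma_i\ \ \forall i\Big\},\tag{1}
$$

where the minimum is componentwise. The same formula with $\varepsilon=0$ defines $\mathcal W_0(\xi)$.

The set in [1] is $\mathcal W_0(\xi)$ with a spatial budget $\Gamma_S$ for each period and a temporal budget $\Gamma_T$ for each RG. Budgets that can never be violated may be omitted. In particular, $T=1$ gives a single budget.

### B. Robust generation dispatch model

The first-stage decision $(x,\xi)$ lies in a nonempty polytope $\mathbb P\subset\mathbb R^d$ and has a continuous convex cost $c(x,\xi)$. The vector $x$ holds generation and reserve. As in [1], the unit commitment is fixed. The re-dispatch cost is

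$$
Q(x,w)=\min_y\{g^\top y: Ey\le f-Rw-Hx\}.
$$

We assume $Q\ge0$ and set $Q=+\infty$ when re-dispatch is infeasible. Thus $Q$ is convex, and it is continuous on its domain, which is a polyhedron. Let

$$
V_\varepsilon(x,\xi)=c(x,\xi)+\max_{w\in\mathcal W_\varepsilon(\xi)}Q(x,w),\qquad \mathrm{OPT}_\varepsilon=\min_{\mathbb P}V_\varepsilon .\tag{2}
$$

The minimum is attained, because $V_\varepsilon$ is a supremum over $z$ of lower semicontinuous functions. The problem of [1] is $\mathrm{OPT}_0$. A decision is robust feasible exactly when $V_0$ is finite.

The algorithms use the first assumption below. The second is used only where stated.

**A1** (caps at or above the forecast): $\xi\in[0,1]^n$ throughout $\mathbb P$.

**A2** (real-time curtailment): there is $\Lambda\ge0$ such that $Q(x,w)\le Q(x,w')+\Lambda\mathbf 1^\top(w-w')$ whenever $-\mathbf 1\le w'\le w\le\mathbf 1$.

**Remark:** A2 holds when any surplus can be curtailed in real time at marginal cost at most $\Lambda$. In [1], the caps range freely and cost $\sum_j\kappa_j(1-\xi_j)^2$ after rescaling. Raising a negative cap to zero saves at least $2\kappa_j|\xi_j|$ and, under A2, adds at most $\Lambda|\xi_j|$. Hence A1 loses nothing in that model if $2\kappa_j\ge\Lambda$ for all $j$.

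### C. Scenario certificates

To compare algorithms, we count the scenarios that they must store. A *scenario rule* is a map $\omega$, defined on any subset of $\mathbb P$, with $\omega(x,\xi)\in\mathcal W_\varepsilon(\xi)$. It is *directed* if

$$
\omega_j(x,\xi)\,\omega_j(x',\xi')\ge0\quad\text{whenever }\xi_j=\xi'_j .
$$

So the magnitudes may depend arbitrarily on the decision, but an output cannot reverse its direction unless its own cap changes. Some restriction is needed, since otherwise "play the worst case" would count as one rule. Directed rules include:

- fixed realizations $\min\{z,\xi\}$, and all rules in which $\omega_j$ depends only on $\xi_j$;
- rules that satisfy the mixed-integer description of (1) in [1] with its binary variables fixed;
- under A1, maximizers of a fixed linear function over (1), as in [8], [9], taken to be zero where the coefficient is zero.

A *certificate* is a family of directed rules such that every $(x,\xi)\in\mathbb P$ lies in the domain of some rule with

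$$
c(x,\xi)+Q(x,\omega(x,\xi))\ge \mathrm{OPT}_0-\tau .\tag{3}
$$

A method whose lower bound comes from directed rules must hold a certificate before it can close its gap to $\tau$.

## III. Solution Algorithm

A1 is assumed in this section. The idea is that every convex set of decisions has a *core* on which the problem is essentially decision-independent. We solve the problem on the core. We then cover all decisions that might still be better by a few convex sets that avoid the core. A potential function shows that this can be repeated only a few times.

### A. Scenarios that move with the caps

A *pattern* is an element of

$$
\mathcal U=\{u=(u^+,u^-)\in[0,1]^{2n}: u^-(J_i)\le\Gamma_i\ \ \forall i\}.
$$

Its scenario, budget usage and total cost are

$$
w_j(u,\xi)=u_j^+\xi_j-u_j^-,\qquad b_i(u,\xi)=\sum_{j\in J_i}(u_j^+\xi_j+u_j^-),
$$

$$
F_u(x,\xi)=c(x,\xi)+Q(x,w(u,\xi)).
$$

The cost $F_u(x,\xi)$ is convex in $(x,\xi)$ for fixed $u$, and convex in $u$ for fixed $(x,\xi)$. We say that $u$ *fits* $\xi$ if $b_i(u,\xi)<(1+\varepsilon)\Gamma_i$ for all $i$. Let $h(\xi,p)=\|\sqrt\xi-\sqrt p\|_2$, with componentwise square roots.

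**Proposition 1.** Let $\xi,p\in[0,1]^n$.

(a) Each $w\in\mathcal W_0(\xi)$ equals $w(u,\xi)$ for a pattern with $b_i(u,\xi)\le\Gamma_i$ for all $i$.

(b) If $u$ fits $\xi$, then $w(u,\xi)\in\mathcal W_\varepsilon(\xi)$.

(c) For all $u$ and $i$, $\big|\sqrt{b_i(u,\xi)}-\sqrt{b_i(u,p)}\big|\le h(\xi,p)$.

*Proof.* Since $\xi\ge0$, capping never increases an absolute value. Hence (1) is the set of all $w$ with $-\mathbf 1\le w\le\xi$ that themselves satisfy the budget inequalities. For (a), take $u_j^-=(-w_j)^+$ and $u_j^+=(w_j)^+/\xi_j$, with $0/0=0$. For (b), use $|w_j(u,\xi)|\le u_j^+\xi_j+u_j^-$. For (c), note that $\sqrt{b_i(u,\xi)}$ is the Euclidean norm of the vector with entries $\sqrt{u_j^+\xi_j}$ and $\sqrt{u_j^-}$, $j\in J_i$. Apply the triangle inequality and $u_j^+\le1$. ∎

### B. The core of a convex set

Put

$$
\delta=\frac{\varepsilon^2\Gamma}{400},\qquad K=\Big\lceil\frac n\delta\Big\rceil=\Big\lceil\frac{400\,n}{\varepsilon^2\Gamma}\Big\rceil,\qquad M=9K .\tag{4}
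$$

Let $\varphi$ be the piecewise linear interpolant of $-\sqrt t$ at the breakpoints $(k/M)^2$, $k=0,\dots,M$. The potential $\Phi(\xi)=\sum_j\varphi(\xi_j)$ is convex and takes values in $[-n,0]$. The function $\sqrt t$ changes by $1/M$ on each piece, and $n/M\le\delta/9$. Therefore

$$
-\sum_j\sqrt{\xi_j}\ \le\ \Phi(\xi)\ \le\ -\sum_j\sqrt{\xi_j}+\frac\delta9 .\tag{5}
$$

For a nonempty compact convex set $C\subseteq\mathbb P$, let $\phi(C)=\min_C\Phi$. The *core* of $C$ is

$$
D=\{(x,\xi)\in C:\Phi(\xi)\le\phi(C)+\delta\}.
$$

Choose any $(x^0,\xi^0)\in D$, and round each $\xi^0_j$ down to a breakpoint to obtain $p$. Define the polytope

$$
\mathcal U_p=\{u\in\mathcal U: b_i(u,p)\le(1+\varepsilon/2)\Gamma_i\ \ \forall i\}.
$$

**Proposition 2.** For every $(x,\xi)\in D$, all patterns in $\mathcal U_p$ fit $\xi$, and

$$
\mathcal W_0(\xi)\subseteq\{w(u,\xi):u\in\mathcal U_p\}.
$$

*Proof.* For $a,b\in[0,1]$, the numbers $\sqrt{(a+b)/2}$ and $(\sqrt a+\sqrt b)/2$ have sum at most $2$. Their squares differ by $(\sqrt a-\sqrt b)^2/4$. Hence

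$$
\sqrt{\tfrac{a+b}2}-\tfrac{\sqrt a+\sqrt b}2\ \ge\ \tfrac18(\sqrt a-\sqrt b)^2 .
$$

The midpoint of $(x,\xi)$ and $(x^0,\xi^0)$ lies in $C$, so its potential is at least $\phi(C)$. Summing over the coordinates and using (5) gives

$$
\tfrac18h(\xi,\xi^0)^2\le\big(-\phi(C)+\tfrac\delta9\big)+\big(\phi(C)+\delta\big)=\tfrac{10}9\delta .
$$

Thus $h(\xi,\xi^0)\le3\sqrt\delta$. Also $h(\xi^0,p)^2\le n/M^2\le\delta/9$. Together these give

$$
h(\xi,p)\le\tfrac{10}3\sqrt\delta=\tfrac\varepsilon6\sqrt\Gamma .
$$

Consecutive terms of $1,\ \sqrt{1+\varepsilon/2},\ \sqrt{1+\varepsilon}$ differ by at least $\varepsilon/(4\sqrt2)>\varepsilon/6$. By Proposition 1(c), we have the two implications

$$
b_i(u,\xi)\le\Gamma_i\ \Longrightarrow\ b_i(u,p)\le(1+\varepsilon/2)\Gamma_i\ \Longrightarrow\ b_i(u,\xi)<(1+\varepsilon)\Gamma_i .
$$

The second shows that all patterns in $\mathcal U_p$ fit. The first, with Proposition 1(a), gives the inclusion. ∎

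### C. Node problem and branching

The *node problem* of $C$ is

$$
v=\min_{(x,\xi)\in D}\ \max_{u\in\mathcal U_p}F_u(x,\xi).\tag{6}
$$

This is a two-stage robust problem with a convex first stage, fixed recourse and the fixed uncertainty set $\mathcal U_p$. Its worst cases occur at vertices of $\mathcal U_p$, so ordinary C&CG applies.

If $v<\infty$, let $\bar v$ be the largest integer multiple of $\tau$ strictly below $v$, and let $\mathcal L_u=\{F_u\le\bar v\}$. If $v=\infty$, let $\mathcal L_u=\{F_u<\infty\}$. In both cases $\mathcal L_u$ is a closed convex subset of $\mathbb P$.

As $u$ runs over the vertices of $\mathcal U_p$, the convex sets $D\cap\mathcal L_u\subset\mathbb R^d$ have no common point. By Helly's theorem, some set $\mathcal A$ of at most $d+1$ vertices already satisfies

$$
D\cap\bigcap_{u\in\mathcal A}\mathcal L_u=\emptyset .\tag{7}
$$

We call these the *retained* patterns. The children of $C$ are

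$$
C_0=C\cap\bigcap_{u\in\mathcal A}\mathcal L_u,\qquad
C_{u,i}=\{(x,\xi)\in C: b_i(u,\xi)\ge(1+\varepsilon)\Gamma_i\},\tag{8}
$$

for $u\in\mathcal A$ and $i\in[m]$. They describe the two ways in which a decision could improve on $v$. It may handle every retained pattern more cheaply, or its caps may be so high that a retained pattern exceeds a budget. Both conditions are convex.

### D. Branching C&CG algorithm

**Algorithm 1: Branching C&CG**

1. **Initialization.** Put $\mathbb P$ on a list of nodes and set $UB=\infty$.
2. **Find the core.** Remove a node $C$ from the list. Compute $\phi(C)$, $D$ and $p$.
3. **Solve the DIU problem.** Solve (6). If $v\le UB$, set $UB=v$ and store the minimizer as $(\hat x,\hat\xi)$.
4. **Branch.** Find $\mathcal A$ satisfying (7), and add the nonempty children (8) to the list.
5. If the list is empty, return $(\hat x,\hat\xi)$. Otherwise go to Step 2.

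**Theorem 1.** Assume A1. Let $\beta=m(d+1)+1$, and let $K$ be as in (4).

(a) Algorithm 1 solves at most $\beta^K$ DIU problems, and
$$V_0(\hat x,\hat\xi)\le UB\le \mathrm{OPT}_\varepsilon+\tau .$$

(b) Its retained patterns form a certificate with at most $(d+1)\beta^K$ rules.

(c) Under A2, it also satisfies $V_0(\hat x,\hat\xi)\le\mathrm{OPT}_0+\varepsilon\Lambda\Gamma_\Sigma+\tau$.

(d) Suppose that $c$ is linear and that all data, including $\varepsilon$ and $\tau$, are rational. Then each node can be processed in time polynomial in the input length and $1/\varepsilon$, given an oracle for the worst-case subproblem of (6). An NP oracle suffices.

The proof is in Appendix A. No re-dispatch constraint is relaxed: whenever $UB$ is finite, the output is feasible for every scenario in $\mathcal W_0(\hat\xi)$. Part (d) also covers piecewise linear convex costs, through epigraph variables.

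Under A2, one can sample a pattern instead of branching on all of them. This removes the dependence on $d$.

**Theorem 2.** Assume A1, A2 and $\mathrm{OPT}_0<\infty$. There is a randomized algorithm that solves at most

$$
2K\Big\lceil\Big(\frac{2mn}{\varepsilon\Gamma}\Big)^{K}\Big\rceil
$$

DIU problems, with their optimal multipliers. It returns a robust feasible decision that, with probability at least $1/2$, satisfies

$$
V_0\le\mathrm{OPT}_0+2\varepsilon\Lambda\Gamma_\Sigma+\tau .
$$

The proof is in Appendix B. For one budget $\Gamma=\gamma n$, the count depends only on $\gamma$ and $\varepsilon$. The error term is then a $2\varepsilon$ fraction of $\Lambda\Gamma$, the cost at rate $\Lambda$ of curtailing the largest admissible surplus in real time. For spatial budgets $\Gamma_S=\gamma N$ alone, the count depends only on $\gamma$, $\varepsilon$ and $T$.

The algorithm draws on two lines of earlier work.

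1) **Moving scenarios.** Letting a stored scenario follow the decision is the idea of [1], [8], [9], and the scaling $u^+_j\xi_j$ is the usual one for adjustable sets [5]–[7]. Those methods aim to keep each scenario admissible for every decision. Here a pattern may become inadmissible, and the algorithm branches on that event.

2) **Margin arguments.** Bounding the number of corrections by a potential is standard in online learning [13]. It was combined with enumeration for clustering in [14]. Bounds of Helly type on the number of supporting scenarios are also standard [15]. The new step is the convex branching (8), in which every child avoids the core.

## IV. Worst-Case Instances

### A. Caps at or above the forecast

Consider $N$ RGs and $T$ periods with integer spatial and temporal budgets such that

$$
\Gamma_S\le N/2,\qquad 1\le\Gamma_T\le T,\qquad \Gamma_S^{-1/8}\le\varepsilon\le2^{-7}.\tag{9}
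$$

Put

$$
L_0=2^{-19}\,\frac{NT\log_2\Gamma_S}{\varepsilon^2\Gamma_S}.
$$

A *test* is a linear inequality in $(x,w)$ imposed in the second stage. The next proposition shows that continuous caps can enforce $L_0$ binary choices, in a way that survives the budget tolerance.

**Proposition 3.** Under (9), one can construct in polynomial time a polytope $\mathbb P$ satisfying A1 with $d\le2n$, at most $n$ tests, and a linear map $s(x)\in[-1,1]^L$ with $L\ge L_0$, such that the following hold.

(a) If $(x,\xi)\in\mathbb P$ passes all tests on $\mathcal W_0(\xi)$, then $s(x)\in\{\pm1\}^L$.

(b) Every vector in $\{\pm1\}^L$ equals $s(x)$ for some $(x,\xi)\in\mathbb P$ that passes all tests on $\mathcal W_\varepsilon(\xi)$.

(c) There are at least $\Gamma_S\Gamma_T/2$ *free* coordinates whose caps equal $1$ throughout $\mathbb P$. Every vector in $[-1,1]^n$ supported on them lies in $\mathcal W_0(\xi)$.

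The construction is in Appendix C. Recall that the exponential time hypothesis [19] implies that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

**Theorem 3.** The following statements hold for instances that satisfy A1 and have size polynomial in $n$.

(a) Under (9), with $\tau<1$, there is an instance for which every certificate has at least $2^{\min\{L_0,\ \Gamma_S\Gamma_T/2\}}$ rules.

(b) Fix rationals $0<\theta<1$ and $0<\varepsilon\le2^{-7}$. With one budget $\Gamma=\lfloor n^\theta\rfloor$, it is $\Sigma_2^p$-hard to distinguish $\mathrm{OPT}_\varepsilon=0$ from $\mathrm{OPT}_0\ge1$.

(c) Under the exponential time hypothesis, the two cases in (b) cannot be distinguished in time $n^{o(n/\Gamma)}$, even when the worst-case subproblems are solvable in polynomial time.

(d) With one budget $\Gamma=n/2$, it is $\Sigma_2^p$-hard to decide whether $\mathrm{OPT}_0=0$.

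The proof is in Appendix D. By (b) and (d), neither problem can be solved in polynomial time with an NP oracle, such as a mixed-integer linear solver, unless the polynomial hierarchy collapses.

**Corollary 1.** Consider instances satisfying A1 with $d\le3n$ and integer budgets. Let $\tau<1$ and $\Gamma^{-1/8}\le\varepsilon\le2^{-7}$. In the worst case, the size of a smallest certificate is:

- $n^{\Theta(n/(\varepsilon^2\Gamma))}$ for one budget with $n^{2/3}\le\Gamma\le n/2$;
- $n^{\Theta(\sqrt n/\varepsilon^2)}$ for $N=T$ and $\Gamma_S=\Gamma_T=\gamma N$, with $\gamma\le1/2$ fixed.

*Proof.* The upper bounds are Theorem 1(b). In the first case $\Gamma_T=T=1$ and $L_0\le2^{-19}\Gamma^{3/4}\log_2\Gamma\le\Gamma/2$. In the second case $L_0=O(n^{5/8}\log n)$, while $\Gamma_S\Gamma_T=\gamma^2n$. So Theorem 3(a) gives $2^{L_0}$ for large $n$. In both cases $\log\Gamma=\Theta(\log n)$. ∎

### B. Caps below the forecast

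Without A1, even a proportional budget does not help.

**Theorem 4.** Let $\Gamma$ be an integer, $n=3\Gamma$, $\varepsilon\le1/8$ and $\tau\le\Gamma/8$. There is an instance with one budget $\Gamma$, caps in $[-1,1]$, and $O(n)$ variables and constraints, for which every certificate has at least $e^{n/24}$ rules.

*Proof.* Let $x\in[-1,1]^\Gamma$, $\xi=(x,-x,\mathbf 1)$ and $c=0$. The second stage has the test $\mathbf 1^\top w\le\varepsilon\Gamma$ and the cost $\sum_{l\in[\Gamma]}|w_{2\Gamma+l}+x_l|$.

The negative caps sum to $-\|x\|_1$ and are attained without using any budget. The other caps sum to $\Gamma+\|x\|_1$. For $\eta\in\{0,\varepsilon\}$, it follows that

$$
\max_{w\in\mathcal W_\eta(\xi)}\mathbf 1^\top w=-\|x\|_1+\min\{(1+\eta)\Gamma,\ \Gamma+\|x\|_1\}.
$$

Hence robust feasibility requires $\|x\|_1\ge(1-\varepsilon)\Gamma$. The last $\Gamma$ coordinates can take any signs at full magnitude, which gives cost $\Gamma+\|x\|_1$. So $\mathrm{OPT}_0\ge(2-\varepsilon)\Gamma$.

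Every $x\in\{\pm1\}^\Gamma$ passes the test on $\mathcal W_\varepsilon(\xi)$. The last $\Gamma$ caps are constant, so each directed rule has a vector $\sigma\in\{\pm1\}^\Gamma$ with $\sigma_l\omega_{2\Gamma+l}\ge0$ throughout its domain. At such an $x$, the cost of the rule is at most $\Gamma+|\{l:x_l=\sigma_l\}|$.

Condition (3) therefore requires $x$ and $\sigma$ to agree in at least $3\Gamma/4$ places. By Hoeffding's inequality, this holds for at most a fraction $e^{-\Gamma/8}$ of the vectors $x$. At least $e^{\Gamma/8}$ rules are needed. ∎

**Remark:** In [1], the first-stage set is a product $\mathbb X\times\Xi$. The instances of this section can be put in that form, because $\mathbf 1^\top\xi$ is constant on $\mathbb P$ in each of them. Replace $\xi$ in the description of $\mathbb P$ by a new first-stage vector $\rho$. Let $\Xi$ be the box of caps restricted to the same total, and add the tests $w\le\rho$. Since $\max_w w_j=\xi_j$, these tests hold exactly when $\xi=\rho$. The proofs then apply unchanged.

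## V. Conclusion

This paper reduces robust dispatch with curtailment caps to decision-independent robust problems and shows that the size of the reduction is optimal. The main findings are:

1) For caps at or above the forecast, the price of decision dependence is governed by the exponent $n/(\varepsilon^2\Gamma)$. It is polynomial when every budget is proportional to $n$.

2) With proportional spatial and temporal budgets together, the exponent is $O((N+T)/\varepsilon^2)$, although there are $NT$ caps. This is tight for $N=T$.

3) With real-time curtailment and a fixed number of budgets proportional to $n$, an additive approximation needs a number of DIU problems that does not grow with the system.

4) Removing the budget tolerance makes the problem $\Sigma_2^p$-hard. Allowing caps below the forecast makes exponentially many scenarios necessary.

## Appendix

### A. Proof of Theorem 1

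We use two lemmas.

**Lemma A1.** Let $C$ be a node with value $v$ and retained set $\mathcal A$.

(a) The minimizer of (6) satisfies $V_0\le v$.

(b) Every nonempty child $C'$ is compact and convex, and $\phi(C')>\phi(C)+\delta$.

(c) If $(x,\xi)\in C$ lies in no child, then some $u\in\mathcal A$ fits $\xi$ and has $F_u(x,\xi)\ge v-\tau$.

*Proof.* **Assertion (a)** follows from the inclusion in Proposition 2.

**Assertion (b):** Each child is the intersection of $C$ with closed convex sets. By (7), $C_0$ is disjoint from $D$. Each $C_{u,i}$ is disjoint from $D$ because $u$ fits the caps of every point of $D$. Thus $\Phi>\phi(C)+\delta$ on every child, and compactness gives the claim.

**Assertion (c):** The point lies in no $C_{u,i}$, so all retained patterns fit $\xi$. It is not in $C_0$, so it lies outside some $\mathcal L_u$ with $u\in\mathcal A$. If $v<\infty$, then $F_u(x,\xi)>\bar v\ge v-\tau$. If $v=\infty$, then $F_u(x,\xi)=\infty$. ∎

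**Lemma A2.** Under A2, every $u\in\mathcal U$ and $(x,\xi)\in\mathbb P$ satisfy

$$
F_u(x,\xi)\le V_0(x,\xi)+\Lambda\min\Big\{n,\ \sum_i\big(b_i(u,\xi)-\Gamma_i\big)^+\Big\}.
$$

*Proof.* Start with $a_j=u_j^+\xi_j$. For $i=1,\dots,m$ in turn, if $a(J_i)+u^-(J_i)>\Gamma_i$, lower entries of $a$ in $J_i$ until equality holds. The entries can be kept nonnegative because $u^-(J_i)\le\Gamma_i$. Step $i$ removes at most $(b_i(u,\xi)-\Gamma_i)^+$, and the total removed is at most $n$. At the end, $a-u^-\in\mathcal W_0(\xi)$ and $a-u^-\le w(u,\xi)$. Apply A2. ∎

We now prove the theorem.

*Number of nodes.* By Lemma A1(b), a node at depth $k\ge1$ satisfies $0\ge\phi(C)>-n+k\delta$. Hence $k\le K-1$. Each node has at most $\beta$ children, so there are at most $\beta^K$ nodes.

*Parts (a) and (b).* Lemma A1(a) gives $\mathrm{OPT}_0\le V_0(\hat x,\hat\xi)\le UB$. Take any $(x,\xi)\in\mathbb P$ and a deepest node that contains it. That node has $v\ge UB$. By Lemma A1(c), there is a retained pattern $u$ such that

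$$
u\text{ fits }\xi,\qquad F_u(x,\xi)\ge UB-\tau .\tag{A.1}
$$

By Proposition 1(b), $V_\varepsilon(x,\xi)\ge UB-\tau$. Minimizing over $\mathbb P$ proves (a).

The rule $w(u,\xi)$, defined wherever $u$ fits, is directed because its $j$th entry depends only on $\xi_j$. So (A.1) also proves (b).

*Part (c).* Apply (A.1) at a minimizer of $V_0$. Since $u$ fits, Lemma A2 gives $UB-\tau\le\mathrm{OPT}_0+\varepsilon\Lambda\Gamma_\Sigma$.

*Part (d).* We use the following result [3, Ch. 6]. Suppose a rational polyhedron is defined by inequalities of known bounded encoding length and is given by a separation oracle. Then a linear function can be optimized over it in oracle-polynomial time. The inequalities returned during the run suffice to certify the optimal value or infeasibility.

The entries of every $p$ have denominator $M^2$, so the vertices of every $\mathcal U_p$ have polynomial encoding length. Finite values of $c+Q$ on the bounded range of $(x,\xi,w)$ have magnitude at most $2^{\mathrm{poly}}$. So every threshold $\bar v$ has polynomial length too. These bounds do not depend on the depth.

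A node is described by $\mathbb P$ and at most $K(d+1)$ further inequalities or copies of the re-dispatch problem. Hence its emptiness, $\phi(C)$ and $p$ are found by linear programming.

The epigraph of (6) is a polyhedron defined by inequalities of polynomial length. To separate a point from it, test membership in $D$, obtain a worst vertex of $\mathcal U_p$ from the oracle, and take a dual solution or ray of the re-dispatch problem. The cited result solves (6), and the polynomially many vertices returned satisfy (7). Delete vertices one at a time as long as (7) holds, checking each deletion by a linear program. By Helly's theorem, at most $d+1$ remain.

Finally, a vertex of $\mathcal U_p$ together with a basic dual solution or ray is a short witness for a lower bound on the subproblem. Binary search and prefix search with an NP oracle therefore find a worst vertex. ∎

### B. Proof of Theorem 2

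Let

$$
\mathbb P_f=\{(x,\xi)\in\mathbb P: Q(x,-u^-)<\infty\ \ \forall u\in\mathcal U\}.
$$

This polytope is defined by a DIU constraint. Since $-u^-\in\mathcal W_0(\xi)$, it contains every robust feasible point. By A2, all functions $F_u$ are finite, and hence continuous, on it. In particular, all its points are robust feasible.

A *walk* starts at $C=\mathbb P_f$ and repeats the following step at most $K$ times, stopping if $C$ is empty. Compute $\phi(C)$ and solve (6). These are two DIU problems. By the minimax theorem, there is a probability distribution $\lambda$ on the vertices of $\mathcal U_p$, namely the optimal multipliers, such that

$$
\min_D\ \mathbb E_{u\sim\lambda}F_u=v .
$$

With probability $1/2$, replace $C$ by $C\cap\{\mathbb E_\lambda F_u\le\bar v\}$. Otherwise draw $u\sim\lambda$ and a uniform $i\in[m]$, and replace $C$ by $C_{u,i}$. Each of these sets is compact, convex and disjoint from $D$. As in Appendix A, the set obtained after $K$ moves must be empty.

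Fix a minimizer $(x^*,\xi^*)$ of $V_0$. Call a node *good* if

$$
v\le\mathrm{OPT}_0+2\varepsilon\Lambda\Gamma_\Sigma+\tau .
$$

Suppose $C$ contains $(x^*,\xi^*)$ and is not good. We claim that the next set contains this point with probability at least $\pi=\varepsilon\Gamma/(2mn)$. Let $\mu$ be the $\lambda$-probability that $u$ does not fit $\xi^*$.

- If $\mu\ge\varepsilon\Gamma/n$, the second kind of move is made and keeps the point with probability at least $\mu/(2m)\ge\pi$.
- If $\mu<\varepsilon\Gamma/n$, Lemma A2 gives
$$
\mathbb E_\lambda F_u(x^*,\xi^*)\le\mathrm{OPT}_0+\Lambda(\varepsilon\Gamma_\Sigma+\mu n)\le\mathrm{OPT}_0+2\varepsilon\Lambda\Gamma_\Sigma<v-\tau\le\bar v .
$$
So the first kind of move keeps the point, and it has probability $1/2\ge\pi$.

The point cannot survive $K$ moves. Hence a walk meets a good node with probability at least $\pi^K$. Among $\lceil\pi^{-K}\rceil$ independent walks, one does so with probability at least $1-1/e$. Return the node solution with the smallest $v$, and apply Lemma A1(a). ∎

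### C. Proof of Proposition 3

We need many group sums of bounded caps that can be prescribed simultaneously. The following lemma combines the standard four-wise independent signs [16] with the duality behind Kashin representations [17].

Let $\mathbb F$ be the field with $2^r$ elements, and let $\mathrm{Tr}$ be its trace to $\mathbb F_2$. For $\alpha\in\mathbb F$, define

$$
\chi_\alpha(y_1,y_2)=(-1)^{\mathrm{Tr}(\alpha y_1+\alpha^3y_2)},\qquad (y_1,y_2)\in\mathbb F^2 .
$$

Thus $\chi_0=1$. Expectations below are uniform over $\mathbb F^2$.

**Lemma C1.** For every $t\in\mathbb R^{\mathbb F}$ with $\|t\|_2\le1/\sqrt3$, there is $\zeta:\mathbb F^2\to[-1,1]$ with $\mathbb E[\zeta\chi_\alpha]=t_\alpha$ for all $\alpha$.

*Proof.* A product of the $\chi_\alpha$ has mean zero unless $\sum\alpha=\sum\alpha^3=0$. In characteristic two, these equations also give $\sum\alpha^2=\sum\alpha^4=0$. By the Vandermonde determinant, this is impossible for one to four distinct nonzero elements. So the $\chi_\alpha$ with $\alpha\ne0$ are four-wise independent uniform signs.

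For $a\in\mathbb R^{\mathbb F}$, put $Z=\sum_\alpha a_\alpha\chi_\alpha$ and $\sigma^2=\sum_{\alpha\ne0}a_\alpha^2$. Then

$$
\mathbb EZ^2=\|a\|_2^2,\qquad \mathbb EZ^4\le a_0^4+6a_0^2\sigma^2+3\sigma^4\le3\|a\|_2^4 .
$$

Hölder's inequality gives $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$. Hence $\mathbb E|Z|\ge\|a\|_2/\sqrt3$.

The attainable vectors $t$ form a compact convex set whose support function at $a$ is $\mathbb E|Z|$. This set therefore contains the ball of radius $1/\sqrt3$. ∎

*Parameters.* Put $\Delta=\varepsilon\Gamma_S$ and $k=\lfloor(128\varepsilon)^{-2}\rfloor\ge1$. Choose $B=4^r$ with $\Gamma_S/4<B\le\Gamma_S$, and a power of two $q$ with $\Gamma_S^{1/4}\le q<2\Gamma_S^{1/4}$. By (9),

$$
kq\le2^{-13}\sqrt{\Gamma_S}<2^r .
$$

*Caps.* All caps lie in $[0,1]$. In each period, the first $\Gamma_S$ RGs form the *padding*. Their caps are fixed, have total $\Gamma_S-B/4-2\Delta$, and equal $1$ on the first $\lceil\Gamma_S/2\rceil$ RGs. This is possible because the total lies between $47\Gamma_S/64$ and $\Gamma_S$, and $\Gamma_S$ is large by (9).

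Divide the remaining RGs of the period into $\lfloor(N-\Gamma_S)/B\rfloor\ge N/(4\Gamma_S)$ blocks of size $B$. Fix any leftover caps at zero. Require the caps in each block to sum to $B/2$.

*Variables and tests.* Identify each block with $\mathbb F^2$, and choose $k$ disjoint groups of $q$ nonzero field elements. For each block and each chosen $\alpha$, introduce a variable $x_\alpha\ge0$. Require the variables in each group to sum to $1$.

Let $G_\alpha$ consist of the padding of that period and the points of the block where $\chi_\alpha=1$. Add the first-stage equation and the test

$$
\xi(G_\alpha)=\Gamma_S-2\Delta+4\Delta x_\alpha,\tag{C.1}
$$

$$
w(G_\alpha)\le\Gamma_S-2\Delta+3\Delta x_\alpha .\tag{C.2}
$$

Label the members of each group by the distinct vectors in $\{\pm1\}^{\log_2q}$. Let $s(x)$ concatenate, over all groups of all blocks, the $x$-weighted averages of the labels. Its length satisfies

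$$
L\ \ge\ T\cdot\frac N{4\Gamma_S}\cdot\frac1{2(128\varepsilon)^2}\cdot\frac{\log_2\Gamma_S}4\ =\ L_0 .
$$

**Assertion (a):** The set $G_\alpha$ lies in one period, and $\Gamma_T\ge1$. Hence the maximum of $w(G_\alpha)$ over $\mathcal W_0(\xi)$ is $\min\{\xi(G_\alpha),\Gamma_S\}$. If $x_\alpha>0$, then $\xi(G_\alpha)$ exceeds the right side of (C.2). That right side must then be at least $\Gamma_S$, which means $x_\alpha\ge2/3$. So each group has exactly one nonzero variable, and it equals $1$.

**Assertion (b):** Take the $0/1$ vector $x$ that selects the required labels. In a given block, set $t_\alpha=16\Delta x_\alpha/B$ for the chosen elements, and $t_\alpha=0$ for all others, including $\alpha=0$. Then $\|t\|_2\le64\varepsilon\sqrt k\le1/2$.

Take $\zeta$ from Lemma C1 and use the caps $(1+\zeta)/2$. They sum to $B/2$, and their sum over $\{\chi_\alpha=1\}$ is

$$
\tfrac B4\,\mathbb E[(1+\chi_\alpha)(1+\zeta)]=\tfrac B4+4\Delta x_\alpha .
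$$

Adding the padding gives (C.1). Now let $w\in\mathcal W_\varepsilon(\xi)$. If $x_\alpha=0$, then (C.2) follows from $w\le\xi$. If $x_\alpha=1$, its right side is $(1+\varepsilon)\Gamma_S$, so it follows from the spatial budget.

**Assertion (c):** Take the first $\lceil\Gamma_S/2\rceil$ RGs in the first $\Gamma_T$ periods. Their caps equal $1$, and full deviations on all of them respect both kinds of budget. ∎

### D. Proof of Theorem 3

All instances use the polytope and tests of Proposition 3, with $c=0$. Only the re-dispatch cost changes. Each cost below is built from sums and maxima of affine functions, so it has a linear programming description of polynomial size. Write $w_1,w_2,\dots$ for the free coordinates.

**Part (a).** Let $L'$ be the smaller of $L$ and the number of free coordinates. Use the cost

$$
\sum_{l\le L'}|w_l+s_l(x)| .
$$

By Proposition 3, robust feasible points exist and each has worst-case cost $2L'$. So $\mathrm{OPT}_0=2L'$.

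For each $\sigma\in\{\pm1\}^{L'}$, fix a point from Proposition 3(b) whose first $L'$ labels are $\sigma$. Every scenario rule defined there passes the tests and has cost $\sum_l(1+\sigma_l\omega_l)$. Since $\tau<1$, condition (3) forces $\sigma_l\omega_l>0$ for every $l$. The free coordinates have constant caps, so a directed rule can satisfy this for at most one $\sigma$. At least $2^{L'}$ rules are needed.

**Part (b).** Given a CNF formula $\psi(s,t)$, it is $\Sigma_2^p$-complete to decide whether some assignment of $s$ makes $\psi(s,\cdot)$ unsatisfiable [18]. Take $T=\Gamma_T=1$. Choose $n$ polynomial in the size of $\psi$, and large enough that (9) holds, $L_0$ is at least the number of $s$-variables, and $\Gamma/2$ is at least the number of $t$-variables.

Give the literals the values $(1\pm s_l(x))/2$ and $(1\pm w_l)/2$. If $\psi$ has $\nu$ clauses, use the cost

$$
\Big(\sum_{\text{clauses}}\ \max\{\text{values of its literals}\}-\nu+1\Big)^+ .
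$$

Suppose some $s$ makes $\psi(s,\cdot)$ unsatisfiable. At the corresponding point from Proposition 3(b), the cost is zero whenever the free coordinates are $\pm1$. By convexity it is zero on the whole cube, so $\mathrm{OPT}_\varepsilon=0$.

Otherwise, every robust feasible point encodes an $s$ for which some $t$ satisfies $\psi$. By Proposition 3(c), this $t$ is an admissible scenario, and it has cost $1$. So $\mathrm{OPT}_0\ge1$.

**Part (c).** Given a 3-CNF formula with $\nu$ variables, take the least $n$ for which (9) holds and $L_0\ge\nu$. Then $n$ is polynomial in $\nu$, and $(n/\Gamma)\log n=O(\nu)$. With literal values $(1\pm s_l(x))/2$, use the cost

$$
\sum_{\text{clauses}}\big(1-\text{sum of the values of its literals}\big)^+ .
$$

By Proposition 3, $\mathrm{OPT}_\varepsilon=0$ if the formula is satisfiable, and $\mathrm{OPT}_0\ge1$ otherwise. The cost does not involve $w$, so a worst-case subproblem needs only one linear program per test. A running time of $n^{o(n/\Gamma)}$ would solve 3-SAT in time $2^{o(\nu)}$.

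**Part (d).** Use the reduction of part (b) with $\Gamma=2^{8a}$, $n=2\Gamma$ and $\varepsilon=2^{-a}$, for an integer $a\ge7$. Then (9) holds and $L_0\ge2^{-18}\Gamma^{1/4}$, so a polynomially large $n$ suffices. Since $0\le\mathrm{OPT}_0\le\mathrm{OPT}_\varepsilon$, the two cases become $\mathrm{OPT}_0=0$ and $\mathrm{OPT}_0\ge1$. ∎
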